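# ON PROJECTIONS OF TOTALLY UNIMODULAR POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Every coordinate projection of a polyhedron defined by a totally unimodular matrix is box totally dual integral. We ask whether all polymatroids arise in this way when any number of extra variables is allowed. They do not: the spanning tree polytope of $K_m$ is such a projection if and only if $m\le 5$. We also show that if a polyhedron in $\mathbb Q^n$ is such a projection, then the totally unimodular system can be chosen of size bounded in terms of $n$ alone, so the property is decidable. For 0, 1 polytopes and systems with integral right-hand sides, the bound is $O(n^{12})$. Consequently, almost no matroid polytope is a coordinate projection of a totally unimodular system with integral right-hand side.

*Key words:* Box Total Dual Integrality, Total Unimodularity, Projection, Spanning Trees.

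## 1. Introduction

A system $Ax\le b$ is *box totally dual integral* (box TDI) if it is totally dual integral together with arbitrary bounds $l\le x\le u$. A polyhedron is box TDI if some such system defines it. The two classical sources of these polyhedra are totally unimodular (TU) matrices and submodular functions, the latter through the polymatroids of Edmonds [7] and the submodular flows of Edmonds and Giles [8]. Cook [5, Theorem 3.4] proved that a coordinate projection of a box TDI polyhedron is box TDI. This enlarges the first source, and raises the question of whether it now contains the second.

Define a *TU lift* of a polyhedron $P$ to be a representation

$$P=\{x:\ Ax+By\le b\text{ for some }y\},\qquad [A\ B]\text{ totally unimodular}. \tag{1.1}$$

The lift is *integral* if $b$ is integral, and its *size* is the number of variables plus the number of inequalities. Does every polymatroid have a TU lift, however large? It matters that (1.1) is a coordinate projection. General linear maps do not preserve box total dual integrality, and every polytope is a linear image of a simplex.

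Many polymatroids have lifts. The intersection of two gammoid base polytopes is a projection of a flow polytope (see Gijswijt and Regts [9]). So is the spanning tree polytope of a planar graph, by the formulation of Williams [20]. In the other direction, a polytope with an integral TU lift has the integer decomposition property, by Baum and Trotter [2], and integral box TDI polytopes need not have it (see Chervet, Grappe and Robert [4]). This obstruction does not apply to integral polymatroids, which even have the integer Carathéodory property [9]. Work on extended formulations, such as the upper bound of Martin [14] for spanning trees and the lower bound of Rothvoß [17] for general matroids, concerns size and leaves the existence of (1.1) open.

Section 2 puts Seymour's decomposition theorem into a form suited to projection. In Section 3 it is shown that any TU lift of a polyhedron in $\mathbb Q^n$ can be replaced by one of size $2^{2^{O(n)}}$. An integral TU lift of a polytope of $\ell_1$-diameter $D\ge 1$ can be replaced by one of size $O((nD)^6)$. It follows that almost all matroid polytopes have no integral TU lift. These bounds extend to all TU matrices, and use, the network reductions of Hagerup, Katajainen, Nishimura and Ragde [10] and of Kratsch and Wahlström [13]. The closest earlier result for general TU matrices appears to be that of Jansen and Kratsch [11]. They replace a TU subsystem of an integer program by an equivalent subsystem whose size is polynomial in the range of the boundary variables when the number of these variables is fixed. Our bound is polynomial in both quantities, and the new system is TU.

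In Section 4 it is shown that the spanning tree polytope of $K_5$ has an integral TU lift, while that of $K_6$ has no TU lift, integral or not.

All spaces and systems are rational, and all polyhedra are nonempty. We write $x(S)=\sum_{e\in S}x_e$, and $\chi_e$ denotes a unit vector. Standard facts on polyhedra and matroids can be found in Schrijver [18] and Oxley [15].

## 2. A tree decomposition

Let $E$ be a finite family of linear forms spanning the dual of a vector space $X$. A *circuit* is a minimal linearly dependent subfamily. We call $E$ *unimodular* if each circuit $C$ satisfies a relation $\sum_{a\in C}c_aa=0$ with every $c_a=\pm1$. Equivalently, the coordinates of $E$ with respect to a basis chosen from $E$ form a TU matrix. We repeat and negate members freely.

A *model* is a unimodular family together with a closed interval $I_a$, possibly unbounded, for each member $a$. It is *integral* if all finite endpoints are integers. Its *solutions* are the $\xi\in X$ with $a(\xi)\in I_a$ for all $a$. Its *projection* onto a subfamily $F$ is the set of vectors $(a(\xi):a\in F)$ with $\xi$ a solution. A model *of* $P\subseteq\mathbb Q^T$ has members $x_e$ $(e\in T)$, called *terminals*, onto which its projection is $P$.

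The rows and the variables of a TU lift form a model. Conversely, a model with $m$ members gives a TU lift of size $O(m)$: take a variable for each member, express the nonbasic variables in terms of a basis, and add the bounds. Both constructions preserve integrality.

The next proposition collects classical facts. Parts (ii) and (iii) are the theory of elementary vectors (Rockafellar [16, Section 22]), which here are multiples of $0,\pm1$ vectors.

**Proposition 2.1.** *Consider a model on $E$.*

(i) *The restriction of $E$ to the subspace where some of its members vanish is unimodular.*

(ii) *Each $\xi\in X$ is a positive combination of vectors $g$ such that, for all $a\in E$, $a(g)$ is either $0$ or the sign of $a(\xi)$.*

(iii) *The projection onto $F\subseteq E$ is defined by the bounds on $F$ and the inequalities*
$$\sum_{a\in C\cap F}c_aa\le\sum_{a\in C\setminus F}\sup(-c_aI_a),$$
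*taken over all circuits $C$ and both signs of their relations.* □

A *joint* is an empty family, a single nonzero form, or a *triple*, that is, three pairwise independent forms with sum zero. The first assertion of the following lemma is the familiar fact that 1-, 2- and 3-sums preserve total unimodularity.

**Lemma 2.2.** *Let $E_1,E_2$ be unimodular families whose spans meet in the span of a joint $\Delta$ contained in both. Then $E_1\cup E_2$ is unimodular. If a circuit with relation $\sum c_aa=0$, $c_a=\pm 1$, is partitioned into nonempty sets $C_1\subseteq E_1$ and $C_2\subseteq E_2$, then $\sum_{a\in C_1}c_aa\in\pm\Delta$.*

**Proof.** Take a circuit partitioned in this way, with arbitrary nonzero coefficients $c_a$ in its relation, and put $z=\sum_{C_1}c_aa$. Then $z$ is a nonzero element of $\operatorname{span}\Delta$, and the spans of $C_1$ and $C_2$ meet in the line through $z$. Hence, for some $i$, the span of $C_i$ meets $\operatorname{span}\Delta$ in just this line.

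Suppose the line contains no member of $\Delta$. Then $\Delta=\{t,t',t''\}$ and $z=\alpha t+\beta t'$, with $\alpha,\beta$ distinct and nonzero. Now $C_i\cup\{t,t'\}$ is a circuit of $E_i$, so $\beta=-\alpha$ and $z=\alpha(2t+t'')$. But then the circuit $C_i\cup\{t,t''\}$ violates unimodularity.

We may therefore scale so that $z\in\Delta$. Each $C_i$ forms a circuit of $E_i$ with a copy of $z$, so all $c_a=\pm1$. □

Taking $E_2$ to be a copy of $\Delta$ and applying Proposition 2.1(iii) gives the following.

**Corollary 2.3.** *The projection of a model onto a joint is defined by bounds on the members of the joint, together with the relation of the triple if it is one. The bounds are integral if the model is.* □

Place a unimodular family, called a *piece*, at each node of a tree. For each edge, identify a joint of the piece at one end with a joint of the same size at the other end. Keep the spans of the pieces otherwise independent. The resulting *tree sum* is unimodular by Lemma 2.2. If the pieces are models, a solution of the tree sum is a choice of solutions of the pieces that agree on the joints.

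A family is *basic* if, up to signs, repetitions and zero forms, it is of one of the following types.

- *Tension type:* the potential differences $\pi(v)-\pi(u)$ on the arcs $uv$ of a digraph.
- *Flow type:* the arc values on the circulation space of a loopless digraph whose underlying graph is 3-edge-connected, where each triple consists of the arcs at a vertex of degree three.
- The ten-element family of rank five that represents the matroid $R_{10}$.

Seymour [19] proved that a regular matroid which is not graphic, cographic or $R_{10}$ is a 1-, 2- or 3-sum of two regular matroids with fewer elements. Tree versions of this theorem appear in [1, 6]. We need the following one.

**Proposition 2.4.** *Every unimodular family is contained in a tree sum of basic families with the same span.*

**Proof.** We use induction on the number of nonzero members, counted up to sign, and may assume that the matroid of $E$ is simple. Recall that a unimodular family is determined by its matroid up to signs and linear isomorphism [15].

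If $E$ is not basic, it lies in a union $E_1\cup E_2$ as in Lemma 2.2, with the same span and with both $E_i$ smaller. This is clear if the matroid is disconnected, and follows from Seymour's theorem unless the matroid is cographic. In the remaining case the graph has a three-edge cut with at least two vertices on each side, and we let $E_i$ consist of the arcs that meet side $i$.

By induction, each $E_i$ lies in a tree sum. The two trees can be joined by an edge, because every joint of a tree sum lies in a single piece. To see this for a triple, choose a node for each of its three members, and let $v$ be the median of these nodes. Each branch at $v$ holds at most one of the three members. By Lemma 2.2, that member lies, up to sign, in the joint attaching the branch to $v$. □

Giving the added members no bounds, we may thus take any model to be a tree sum of basic models. We assign each terminal to one piece.

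## 3. Small lifts

To shrink a model we shorten the paths of its tree and then shrink its pieces.

**Lemma 3.1.** *There is an absolute constant $M$ with the following property. Consider a sum of basic models along a path, with a specified joint in each end piece. There is such a sum with at most $M$ pieces and the same projection onto the two joints. It is integral if the given sum is.*

**Proof.** Let piece $j$ lie between the joints $\Delta_{j-1}$ and $\Delta_j$, for $j=1,\dots,m$. Apply Proposition 2.1(iii), with $F$ consisting of unbounded copies of $\Delta_0$ and $\Delta_m$. Given a circuit relation, let $w_j$ be the sum of its terms in the copy of $\Delta_0$ and in pieces $1,\dots,j$. By Lemma 2.2, $w_j\in\pm\Delta_j\cup\{0\}$. The inequality given by this circuit has left side $w_0-w_m$. It is a sum of inequalities $w_{j-1}-w_j\le\beta_j$, the $j$th of which is valid for piece $j$.

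There are at most 49 pairs $(w_0,w_m)$. For each pair that occurs, keep one circuit with least right-hand side. The kept inequalities, with the relations of the end triples, define the projection. Number the members of each joint. The *state* of $\Delta_j$ records its size and, for each kept circuit, the signed number of $w_j$, or zero. There are at most $3\cdot7^{49}$ states. So if $m>M=6\cdot 7^{49}$, two joints $\Delta_j=(z_i)$ and $\Delta_l=(z_i')$ with $l\ge j+2$ have the same state.

Replace pieces $j+1,\dots,l$ by one piece, consisting of independent copies of these two joints and the forms $z_i-z_i'$. Bound each $z_i-z_i'$ by its range on the removed part, and impose no other bounds. These ranges have integral endpoints in the integral case. The new piece is basic. For triples it is of flow type, with graph $K_{3,3}$, and otherwise it is of tension type.

The new piece is a relaxation of the removed part, so the projection can only grow. For each kept circuit, however, $w_j-w_l$ is zero or some $\pm(z_i-z_i')$, and its supremum is unchanged. All kept inequalities remain valid, and so the projection is unchanged. Repeating this step proves the lemma. □

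We use the following theorem of Kratsch and Wahlström [13, Theorem 3 of the arXiv version]. If $S,S'$ are sets of at most $s$ vertices each in a digraph, then some set of $O(s^3)$ vertices contains a minimum $(A,B)$ vertex cut for every $A\subseteq S$ and $B\subseteq S'$. Here cuts may meet $A$ and $B$.

**Lemma 3.2.** *Consider a basic model that has $0$ as a solution and has $k\ge1$ distinguished members, called ports. There is a model with $2^{2^{O(k)}}$ members and the same projection onto the ports, in which every joint made of ports is still a joint. It is integral if the given model is. If the given model is integral and its intervals lie in $[-D,D]$, for a positive integer $D$, then $O((kD)^6)$ members suffice.*

**Proof.** Merge the intervals of repeated members. This deals with $R_{10}$. For tension type, keep the port arcs and their ends, and bound the potential difference of each two ends by its range. Eliminating variables from difference constraints yields only difference constraints, so these $O(k^2)$ members give the same projection.

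For flow type, let $N$ be the network formed by the arcs that are not ports. Replace each arc of $N$, with interval $[l,u]\ni0$, by two opposite arcs of capacities $u$ and $-l$. Let $W$ be the set of vertices of $N$ that are ends of ports, so $|W|\le2k$. The projection depends on $N$ only through the supply vectors on $W$ that $N$ can route.

We replace $N$ by a smaller network, and add arcs of capacity zero to connect $W$. Then no new linear relation among the ports appears. The vertex of a triple of ports is not in $N$, so the relation of that triple persists. Hence joints remain joints.

For the first bound we follow [10]. By the max-flow min-cut theorem, the routable supplies are determined by the minimum capacities of cuts separating $Y$ from $W\setminus Y$, for $Y\subseteq W$. Choose one minimum cut for each $Y$, identify vertices that no chosen cut separates, delete loops and merge parallel arcs. The minima do not change, and at most $2^{2^{2k}}$ vertices remain.

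For the second bound, split the arcs of $N$ into arcs of capacity one. Form a digraph $H$ whose vertices are these arcs, with $a\to a'$ when $a'$ starts where $a$ ends. For each $w\in W$ that meets $k_w$ ports, add $k_wD$ sources pointing to the arcs leaving $w$, and $k_wD$ sinks pointed to by the arcs entering $w$. Say that a set $A$ of sources is *linked* to a set $B$ of sinks if $|A|=|B|$ and there are $|A|$ vertex-disjoint paths from $A$ to $B$. An integral supply $s$ with $|s_w|\le k_wD$ is routable in $N$ exactly when some linked pair has $s_w$ more sources than sinks at each $w$.

Let $Z$ consist of all sources and sinks together with the set given by the Kratsch–Wahlström theorem, so $|Z|=O((kD)^3)$. Define $H'$ on $Z$ by putting $a\to a'$ when $H$ has a path from $a$ to $a'$ with no inner vertex in $Z$. A subset of $Z$ separates $A$ from $B$ in $H'$ exactly when it does so in $H$. By Menger's theorem, $H$ and $H'$ have the same linked pairs.

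Turn each vertex of $H'$ into an arc, join each $w$ to its sources and from its sinks, and give all these arcs and the arcs of $H'$ capacity one. This network has $O((kD)^6)$ arcs and routes the same integral supplies as $N$ in the relevant range. The old and new projections are integral polytopes with the same integral points, so they are equal. □

**Theorem 3.3.** *Let $P\subseteq\mathbb Q^n$ be a polyhedron.*

(i) *If $P$ has a TU lift, then it has one of size $2^{2^{O(n)}}$, which is integral if the given lift is.*

(ii) *If $P$ has an integral TU lift and $\ell_1$-diameter at most $D$, for a positive integer $D$, then it has an integral TU lift of size $O((nD)^6)$.*

**Proof.** Take a model of $P$ that is a tree sum of basic models. Translate it so that $0$ is a solution, using an integral solution in the integral case. By Corollary 2.3, a leaf without terminals can be replaced by bounds on its joint. When no such leaf remains, at most $2n$ nodes hold a terminal or have degree other than two. The other nodes form fewer than $2n$ paths, and we apply Lemma 3.1 to each.

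The tree now has $O(n)$ nodes. Take as the ports of a piece its terminals and the members of the joints on its tree edges. There are $O(n)$ ports in all, and Lemma 3.2 gives (i).

For (ii), we first intersect every interval with $[-D,D]$. This does not change the projection. Indeed, write a solution $\xi$ as $\sum\lambda_gg$ as in Proposition 2.1(ii), and discard each $g$ that vanishes on all terminals. Each member then takes a value between $0$ and its value at $\xi$, so we have a solution with the same terminal vector $x$. The remaining multipliers sum to at most $\|x\|_1\le D$, so all values lie in $[-D,D]$. Now apply the last assertion of Lemma 3.2. □

**Corollary 3.4.** *It is decidable whether a polyhedron, given by a linear system, has a TU lift.*

**Proof.** The bound in Theorem 3.3(i) is effective and leaves finitely many matrices. For each of them, the existence of $b$ in (1.1) is a sentence of linear arithmetic over $\mathbb Q$. □

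**Corollary 3.5.** *A 0, 1 polytope in $\mathbb Q^n$ either has an integral TU lift of size $O(n^{12})$ or has no integral TU lift. Among the matroids on $n$ labelled elements, the proportion whose base polytope has an integral TU lift tends to zero.*

**Proof.** The first statement is Theorem 3.3(ii) with $D=n$. Translate the small model and truncate its intervals, as in that proof. The polytope is then determined by one vertex, a $0,\pm1$ matrix of polynomial size, and integral bounds in $[-n,n]$. So there are $2^{n^{O(1)}}$ such polytopes, whereas Knuth [12] showed that there are $2^{\Omega(2^n/n^{3/2})}$ matroids. □

**Remark 3.6.** The bound in Theorem 3.3(i) cannot be made polynomial. For nonnegative integers $\lambda_S$, $\emptyset\ne S\subseteq\{1,\dots,n\}$, the polytope $\sum_S\lambda_S\operatorname{conv}\{\chi_e:e\in S\}$ is a projection of a transportation problem. The $2^n-1$ numbers $\max x(U)=\sum_{S\cap U\ne\emptyset}\lambda_S$ depend linearly and invertibly on $\lambda$. For a fixed matrix in (1.1), they are piecewise linear functions of $b$. Lifts of size less than $2^n-1$ therefore account only for $\lambda$ in finitely many proper subspaces. □

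## 4. Spanning trees

Corollary 3.5 exhibits no particular matroid and does not cover fractional right-hand sides. Both points are settled by the spanning tree polytope of a small complete graph. We begin with the positive case.

**Proposition 4.1.** *The spanning tree polytope of $K_5$ has an integral TU lift.*

**Proof.** Consider the following families of triangles, regarded as edge sets:
$$\mathcal A=\{123,134,145,234,235,345\},\qquad \mathcal B=\{123,124,125,134,135,245\}.$$
Each is a basis of the binary cycle space. Its incidence matrix is thus nonsingular on the complement of any spanning tree, so that complement is a transversal of both families.

Conversely, let $C$ be a common transversal. Every triangle belongs to one of the families, and every $K_4$ contains three members of one family. Hence the four edges outside $C$ contain no cycle of length three or four, and they form a spanning tree.

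Take nonnegative variables $x_e$, $u_{Ae}$ $(e\in A\in\mathcal A)$ and $v_{Be}$ $(e\in B\in\mathcal B)$, subject to
$$\sum_eu_{Ae}=1,\qquad \sum_ev_{Be}=1,\qquad x_e+\sum_Au_{Ae}=1,\qquad x_e+\sum_Bv_{Be}=1.$$
This is the perfect matching system of a bipartite graph, and its integral solutions project onto the spanning trees. □

From now on $V$ and $T$ are the vertex set and edge set of $K_6$, and $r$ is the rank function of its graphic matroid. For $U\subseteq V$ with $3\le|U|\le5$, the *clique inequality* of $U$ says that the edges inside $U$ have total weight at most $|U|-1$. It induces a facet of the spanning tree polytope. The normal of a facet is unique up to positive scaling and the addition of constant vectors.

Suppose, through Lemma 4.5, that this polytope has a model. Translate a relative interior point of the solution set to the origin, and restrict to the span of the solution set, using Proposition 2.1(i). After zero forms are discarded, every interval has $0$ in its interior. Let $P$ denote the translated polytope. Since $\dim P=14$, the terminals form a circuit, with relation $x(T)=0$. Finally, enlarge the model to a tree sum $E$ of basic models.

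**Lemma 4.2.** *Let $\emptyset\ne T_1\subsetneq T$. Let $E_1\subseteq E$ contain the terminals of $T_1$ and a triple $\{-z,t,t'\}$ with $z=x(T_1)$. The projection of the model on $E_1$ onto $t$ and these terminals is defined by inequalities not involving $t$ and inequalities*
$$\pm\,(t-x(S))\le\beta,\qquad S\subseteq T_1. \tag{4.1}$$

**Proof.** If $t$ is independent of the terminals of $T_1$, the projection has full dimension. A facet involving $t$ has a left side
$$\pm\Big(t-\sum_{e\in T_1}c_ex_e\Big)=\mp\Big(t'-\sum_{e\in T_1}(1-c_e)x_e\Big).$$
Apply Proposition 2.1(iii) once with $t$ and once with $t'$ in its place. Both $c_e$ and $1-c_e$ lie in $\{0,\pm1\}$, so $c_e\in\{0,1\}$.

If instead $t=\sum c_ex_e$, then $t'=\sum(1-c_e)x_e$, and unimodularity gives $t=x(S)$ for some $S$. This equation is a pair of inequalities (4.1), and it eliminates $t$ from all the others. □

Since $t-x(S)=-(t'-x(T_1\setminus S))$, the form (4.1) is symmetric in $t$ and $t'$.

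**Lemma 4.3.** *Let $E=E_1\cup E_2$ as in Lemma 2.2, and let $(T_1,T_2)$ be a partition of $T$ with the terminals of $T_i$ in $E_i$. Then $|T_1|\le2$ or $|T_2|\le2$.*

**Proof.** Suppose $3\le|T_1|\le7$. Call a triangle of $K_6$ *mixed* if it meets both parts. Its *lone edge* is the one whose part contains neither of its other two edges.

At least three edges occur as lone edges. This is clear if all edges of $T_1$ do. Otherwise let $uv\in T_1$ not be a lone edge. Every other vertex is then joined in $T_1$ to $u$ or $v$. So $T_1$ contains a spanning tree made of $uv$, $p$ further edges at $u$, and $4-p$ further edges at $v$. All but $p(4-p)\le4$ of the edges outside this tree close a triangle with two tree edges. Since $|T_2|\ge8$, at least four edges of $T_2$ are lone edges.

We now show that at most two edges can occur as lone edges. The facet normal of a mixed triangle is nonconstant on both $T_1$ and $T_2$, so every inequality inducing this facet involves both parts. By Lemma 2.2, $z=x(T_1)=-x(T_2)$ lies in $\pm\Delta$. If $\Delta$ is a single form, then $P$ is defined by $x(T)=0$ and inequalities involving one part each, and no triangle is mixed.

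So let $\Delta=\{-z,t,t'\}$. Apply Lemma 4.2 to $E_1$, and to $E_2$ with its terminals negated, and eliminate $t$. Each resulting inequality that involves both parts is the sum of two valid inequalities
$$x(S_1)-\tau\le\alpha,\qquad \tau+x(S_2)\le\beta,$$
where $S_i\subseteq T_i$ and $\tau\in\{t,t'\}$. The facet of each mixed triangle $S$ arises in this way, with $S_i=S\cap T_i$.

Suppose two mixed triangles $S,S'$ use the same $\tau$. Exchanging their second summands gives two valid inequalities with the same sum as the original two. Undoing the translation, we get
$$r(S_1\cup S_2')+r(S_1'\cup S_2)\le r(S)+r(S')=4.$$
The two sets on the left have at least two edges each and six in total. Hence both have rank two, and both are triangles. Since two edges lie in at most one triangle, $S$ and $S'$ have the same lone edge. There are only two choices of $\tau$, so we have a contradiction. □

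Choose a node of the tree such that each branch at it holds at most seven terminals, and call its piece the *centre*. (Aprile and Fiorini [1] use a central piece in a similar way.) Group together the branches whose joints at the centre have the same span, and call each group an *attachment*. By Lemma 4.3, any union of branches within one attachment holds at most 2 or at least 13 terminals. Adding the branches one at a time shows that each attachment holds at most two terminals.

If an attachment holds just one terminal, Lemma 2.2 lets us move that terminal to the centre. An attachment without terminals only imposes bounds on the centre, by Corollary 2.3. Thus $T$ is partitioned into *blocks*: singletons, whose terminals are in the centre, and pairs, one for each remaining attachment. By Lemma 2.2, the sum $z_i=x(T_i)$ over each block $T_i$ is a member of the centre. These sums form a circuit with at least eight members.

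Call an inequality *local* if it involves only the terminals of one block. By Lemma 4.2, $P$ is the projection of a system consisting of

- the equations and bounds of the centre, and the equations $z_i=x(T_i)$;
- local inequalities;
- inequalities (4.1) for each pair whose joint is a triple.

No local inequality induces the facet of a clique inequality, since every normal of such a facet has at least three nonzero entries.

**Lemma 4.4.** *The centre is of flow type.*

**Proof.** The centre has rank at least seven, so it is not $R_{10}$. Suppose it is of tension type. The forms $z_i$ then belong to a cycle $q_0,q_1,\dots,q_k=q_0$. After numbering the blocks along this cycle and setting $\pi(q_0)=0$, we have $\pi(q_i)=x(T_1\cup\dots\cup T_i)$. For a pair $T_i$ whose joint is a triple, we may take $t=\pi(p_i)-\pi(q_{i-1})$ for some vertex $p_i$.

Call a set $T_1\cup\dots\cup T_{i-1}\cup S$ with $S\subseteq T_i$ *initial*. Each bound of the centre, and each inequality (4.1), bounds the difference of two quantities. Each quantity is either the potential of a vertex off the cycle or $x(J)$ for an initial set $J$. Eliminating the potentials leaves inequalities $x(J)-x(J')\le\beta$. If such an inequality induces the facet of a triangle, its coefficients take only two values, so $J$ and $J'$ are nested. Hence each triangle of $K_6$ consists of three cyclically consecutive edges, for some ordering within the blocks.

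A triangle therefore either contains a pair, or consists of a singleton and one edge from each neighbouring block. Suppose there are $p$ pairs and $s$ singletons. At most $p$ triangles are of the first kind. A singleton is the middle of at most two triangles of the second kind, and of at most one unless the next block is a pair. This allows at most $p+(s+p)=15$ triangles, but $K_6$ has 20. □

The forms $z_i$ are thus the arcs of a cut in the digraph of the centre. Call its two sides red and blue, with the cut arcs directed from red to blue. If the joint of a pair $T_i$ is a triple, it consists of the arcs at a vertex $w_i$ of degree three, which is an end of $z_i$. Give the pair the colour of $w_i$. Distinct attachments have distinct joints, so the vertices $w_i$ are distinct.

The *red system* consists of flow conservation at the red vertices, the equations $z_i=x(T_i)$, the bounds on arcs with both ends red, and the inequalities (4.1) of the red pairs. Let $P_{\rm red}$ be its projection onto the terminals, and define $P_{\rm blue}$ likewise. The vector $x$ determines the flow on the cut, and the bounds on cut arcs are local. Hence $P$ is the set of points of $P_{\rm red}\cap P_{\rm blue}$ that satisfy the local inequalities. In particular, each clique inequality is valid for $P_{\rm red}$ or for $P_{\rm blue}$.

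The next lemma is modelled on the base orderability of gammoids (Brualdi [3]). We will combine it with the well-known failure of base orderability for $K_4$.

**Lemma 4.5.** *Let $x,y\in P$. Then $y-x$ is a positive combination of vectors $d=\chi_f-\chi_e$ such that $y_e<x_e$, $y_f>x_f$, and both $x+\varepsilon d$ and $y-\varepsilon d$ lie in $P_{\rm red}$ for small $\varepsilon>0$. The same holds with $P_{\rm blue}$ in place of $P_{\rm red}$.*

**Proof.** Reversing all arcs exchanges the colours, so we treat red. Take solutions $\xi,\eta$ of the whole model over $x,y$, and decompose $\eta-\xi$ by Proposition 2.1(ii). It suffices to decompose the terminal part of each resulting vector $g$. For small $\varepsilon>0$, both $\xi+\varepsilon g$ and $\eta-\varepsilon g$ are solutions, so they satisfy the red system. The red system is therefore also satisfied if $g$ is replaced by a direction $h$ which satisfies its equations and for which

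$$\ell(h)\text{ is zero or has the sign of }\ell(g),\text{ for each inequality }\ell\le\beta\text{ of the red system.} \tag{4.2}$$

Form a digraph from the arcs that meet the red side, giving each cut arc its own new head. The cut arc of a singleton $\{e\}$ becomes the *terminal arc* of $e$. For a red pair, replace $z_i$ by two terminal arcs leaving $w_i$. For any other pair, let two terminal arcs leave the new head of $z_i$. Each terminal arc ends at a vertex of degree one. The red equations say that flow is conserved at all other vertices, and $g$ is such a flow with values $0,\pm1$.

At each of those other vertices, match the arcs on which $g$ enters with the arcs on which it leaves. This splits $g$ into trails. The matching is arbitrary, except at the vertex $w_i$ of a red pair $\{e,e'\}$ when all four of its arcs carry flow. These arcs bring in $t,t'$ and take out $x_e,x_{e'}$. Since $z_i$ is a member of the model, $|z_i(g)|\le1$. This forces $x_{e'}(g)=-x_e(g)$ and $t'(g)=-t(g)$. Name the two edges so that $t(g)=x_e(g)=\sigma$, and match $t$ with $e$ and $t'$ with $e'$. Each of these two passages through $w_i$ gives $t-x_e$ the value $0$ and $t-x_{e'}$ the value $\sigma$. The values at $g$ are $0$ and $2\sigma$.

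On each arc, a trail carries either nothing or the value of $g$. At a vertex where $g$ uses only two arcs, a trail uses both or neither. It follows that every trail satisfies (4.2). A closed trail has terminal part zero. An open trail has terminal part $\chi_f-\chi_e$, where $x_e(g)=-1$ and $x_f(g)=1$, so that $y_e<x_e$ and $y_f>x_f$. □

**Theorem 4.6.** *The spanning tree polytope of $K_m$ has an integral TU lift if $m\le5$, and has no TU lift if $m\ge6$.*

**Proof.** TU lifts, and integral TU lifts, pass to faces and to coordinate projections, and hence to connected minors. By Proposition 4.1, it remains to obtain a contradiction from the model for $K_6$ studied above. For $J\subseteq V$ with $1\le|J|\le3$, colour $J$ red if the clique inequality of $V\setminus J$ is valid for $P_{\rm red}$, and blue otherwise.

*Claim 1. Let $V=W\cup\{a,b\}$ with $|W|=4$, and let $i\in W$. Choose sets $J_j$ with $\{j\}\subseteq J_j\subseteq\{j,a,b\}$ for $j\in W$, where $J_i=\{i,a,b\}$. Then these four sets do not all have the same colour.*

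Suppose they do, and write $W=\{1,2,3,4\}$. Apply Lemma 4.5, for that colour, to the points $x$ and $y$ given by the spanning trees
$$\{ia,ib,12,23,34\}\quad\text{and}\quad\{ia,ib,13,14,24\}.$$
On these trees, the clique inequality of $V\setminus J_j$ has the same slack as that of the triangle $W\setminus\{j\}$. The two inequalities also have the same coefficients on the edges inside $W$.

The triangles $123$ and $234$ are tight at $x$, and the triangles $124$ and $134$ are tight at $y$. So each $d=\chi_f-\chi_e$ in the decomposition has sum at most zero on each of $123,234$, and at least zero on each of $124,134$. Also $f\in\{13,14,24\}$. If $e=12$, the triangles $124$ and $234$ force $f=14$. If $e=34$, the triangles $134$ and $123$ force $f=14$. The edges $12$ and $34$ each lose one unit, so the edge $14$ gains at least two. It gains only one, and the claim follows.

*Claim 2. For all distinct $a,b\in V$ and each colour, there is $j\notin\{a,b\}$ such that $\{j\}$, $\{j,a\}$, $\{j,b\}$ and $\{j,a,b\}$ all have that colour.*

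Suppose this fails for red, say. By Claim 1, some $J_i=\{i,a,b\}$ is blue. By assumption we can choose a blue $J_j$ for each of the other three vertices $j\notin\{a,b\}$. This contradicts Claim 1.

Now fix a vertex $a$ and a colour. Apply Claim 2 with any $b$, and then again with $b$ equal to the vertex just found. This gives two vertices $j\ne a$ for which both $\{j\}$ and $\{j,a\}$ have that colour. Taking $\{a\}$ itself of that colour shows that there are three red and three blue singletons.

Consider the nine pairs formed by a red vertex and a blue vertex. Each red vertex lies in at least two of them that are blue, so at least six are blue. In the same way at least six are red, which is impossible. □

The spanning tree polytope is a face of the forest polytope, which is a polymatroid, and also a face of its own dominant. This gives the answer to the question of the introduction.

**Corollary 4.7.** *If a connected graph has a $K_6$ minor, then none of its spanning tree polytope, the dominant of that polytope, and its forest polytope has a TU lift. In particular, there is an integral polymatroid in $\mathbb Q^{15}$ with no TU lift.* □

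**Remark 4.8.** By Cook [5, Theorem 2.4], box total dual integrality can be tested on the cones of a polyhedron, one face at a time. The existence of a TU lift cannot be tested in this way. Every tangent cone of a spanning tree polytope is generated by vectors $\chi_f-\chi_e$, so it is the projection of a cone of flows. The obstruction for $K_6$ appears only when different vertices are compared. □
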